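# Stochastic Approximations of Differential Inclusions with Constant Step Size: A Proof by Chords

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the two limit theorems of Roth and Sandholm for constant step size stochastic approximations of an upper semicontinuous differential inclusion. The theorems say that sample paths track solutions over bounded time intervals, and that limits of stationary measures are semi-invariant, hence carried by the Birkhoff center. We replace the inclusion by countably many closed conditions, each involving the state at just two rational times. The processes satisfy each condition with probability tending to one, and any function satisfying all of them extends to a solution. Both theorems, in discrete and in continuous time, then follow from one passage to the limit in a compact product space.

## 1. Introduction

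A stochastic approximation process with constant step size makes many small random moves, and as the step size shrinks its behavior is governed by its mean dynamic. For Lipschitz continuous mean dynamics, the finite horizon form of this principle goes back to Kurtz (1970), and Benaïm (1998) showed that stationary measures accumulate on the Birkhoff center. When the drift is discontinuous, as it is for agents playing exact best responses, the mean dynamic becomes a differential inclusion. Benaïm et al. (2005) treated inclusions with decreasing step sizes, and Roth and Sandholm (2013) proved the finite and infinite horizon theorems for constant step sizes. Gast and Gaujal (2012) obtained related finite horizon results for Markov chains.

Roth and Sandholm work in the space of continuous paths. Their first theorem rests on an approximate fixed point lemma of Faure and Roth (2010). To obtain the second, they combine the first with the compactness of the solution set to prove tightness, establish shift invariance by an extension and uniform continuity argument, and apply Poincaré's recurrence theorem.

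Several later papers offer other routes. The closest to ours is Bianchi et al. (2019), who give a shorter proof of the invariance theorem for Markov chains satisfying a moment condition. They prove tightness of the interpolated processes and identify the limits through weak $L^1$ convergence of the drifts, using the convergence theorem of Aubin and Cellina (1984). They also allow noncompact state spaces, which we do not consider. For decreasing step sizes, Bianchi and Rios-Zertuche (2021) and Borkar and Shah (2023) take limits of occupation measures instead of paths. They must then rebuild a stationary process, the former by Young's superposition principle and the latter by an existence theorem for controlled martingale problems.

We prove the theorems of Roth and Sandholm, under their hypotheses, without these tools. Call a pair of states an *$h$-chord* if its difference quotient over time $h$ is an average of velocities that are nearly admissible near the first state. The proof has three steps.

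1. With high probability, the states of the process at times $s$ and $s+h$ form an $h$-chord.
2. A function on the rationals whose pairs of values are all limits of chords extends to a solution.
3. The functions from the rationals to the state space form a compact space, and closed conditions pass to weak limits.

We thus take the limit before asking for any regularity of paths. There is no tightness argument in path space and no weak limit of derivatives, and we use no prior result about differential inclusions. Each main theorem follows from these steps in one paragraph, independently of the other.

Some of the ingredients are old. Describing solutions through their secants is the viewpoint of Marchaud (1934) and Zaremba (1936), which Ważewski (1961) connected to the modern definition. Trapping difference quotients in a convex neighborhood of the set of velocities is how Filippov (1988, §7) handles limits of approximate solutions. Building a process from its law at rational times is a standard device. Like Roth and Sandholm, we obtain the invariant path measure as a limit of stationary processes, and we take the recurrence argument of Section 4.4 from Bianchi and Rios-Zertuche (2021). Our contribution is the two-time condition, closed and with enough slack to absorb the noise, and the reduction of both theorems to it.

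Section 2 gives the definitions, Section 3 states the results, and Section 4 proves them.

## 2. Definitions

### 2.1 Differential inclusions

Let $X\subset\mathbb R^n$ be compact and convex. Let $V\colon\mathbb R^n\rightrightarrows\mathbb R^n$ have a closed graph and nonempty convex values, all of whose elements have norm at most $K$. A *solution* of

$$\dot x\in V(x) \tag{DI}$$

is a locally absolutely continuous map $\mathbf x\colon\mathbb R_+\to X$ with $\dot{\mathbf x}(t)\in V(\mathbf x(t))$ for almost every $t$. Solutions are $K$-Lipschitz. We write $\Phi$ for the set-valued dynamical system they define and $S_\Phi$ for the set of all solutions. Roth and Sandholm also impose a tangency condition on $V$, which we will not need.

The space $C(\mathbb R_+,X)$ carries the topology of locally uniform convergence and the shifts $\Theta^t(\mathbf x)=\mathbf x(t+\cdot)$.

For $\delta>0$, let $\tilde V^\delta(x)$ be the set of $z\in\mathbb R^n$ such that $\operatorname{dist}(z,V(y))<\delta$ for some $y$ with $|y-x|<\delta$. Its elements have norm at most $K+\delta$, and the triangle inequality gives

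$$z\in\tilde V^\delta(x),\quad |x'-x|\le r,\quad |z'-z|\le r\quad\Longrightarrow\quad z'\in\tilde V^{\delta+r}(x'). \tag{1}$$

### 2.2 Stochastic approximation processes with constant step size

The parameter $\varepsilon$ runs through a positive sequence tending to zero, and $\mathbb P_x$ denotes probability given the initial state $x$.

#### 2.2.1 The discrete-time case

**Definition 2.1.** The $X$-valued processes $\{\mathbf X^\varepsilon_k\}_{k\ge0}$ form a *family of generalized stochastic approximation processes* (GSAPs) if there are random vectors $\mathbf U^\varepsilon_k$ and set-valued maps $V_\varepsilon$ with the following properties.

(i) $\mathbf X^\varepsilon_{k+1}-\mathbf X^\varepsilon_k-\varepsilon\mathbf U^\varepsilon_{k+1}\in\varepsilon V_\varepsilon(\mathbf X^\varepsilon_k)$ for all $k$.

(ii) For each $\delta>0$, once $\varepsilon$ is small enough, $V_\varepsilon(x)\subset\tilde V^\delta(x)$ for all $x\in X$.

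(iii) For all $T,\alpha>0$,

$$\lim_{\varepsilon\to0}\ \sup_{x\in X}\ \mathbb P_x\Big(\max_{k\le T/\varepsilon}\Big|\sum_{i=1}^k\varepsilon\mathbf U^\varepsilon_i\Big|>\alpha\Big)=0.$$

No Markov or martingale property is assumed here. The *interpolated process* $\bar{\mathbf X}^\varepsilon$ equals $\mathbf X^\varepsilon_k$ at time $k\varepsilon$ and is affine between these times.

#### 2.2.2 The Markovian continuous-time case

**Definition 2.2.** Let $p^\varepsilon_x$ be probability measures, depending measurably on $x\in X$, that are supported in $\{z:|z|\le R,\ x+\varepsilon z\in X\}$ for a fixed $R$. Suppose that for each $\delta>0$, once $\varepsilon$ is small enough,

$$v^\varepsilon(x):=\int z\,p^\varepsilon_x(dz)\in\tilde V^\delta(x)\quad\text{for all }x\in X.$$

The right-continuous Markov processes $\mathbf Y^\varepsilon$ with generators

$$L^\varepsilon f(x)=\frac1\varepsilon\int\big(f(x+\varepsilon z)-f(x)\big)\,p^\varepsilon_x(dz)$$

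form a *family of Markov continuous-time GSAPs*.

Thus at each ring of a Poisson clock of rate $1/\varepsilon$, the process moves from $x$ to $x+\varepsilon z$, with $z$ drawn from $p^\varepsilon_x$ (Ethier and Kurtz (1986, Section 4.2)). Roth and Sandholm call the $p^\varepsilon_x$ positive measures, and use them as transition probabilities in their Remark 2.8. Allowing uniformly bounded total masses would change only the clock rate and the constant in (3) below.

#### 2.2.3 Drift and noise

From now on, $\mathbf Z^\varepsilon$ stands for either $\bar{\mathbf X}^\varepsilon$ or $\mathbf Y^\varepsilon$. By the *Markov case* we mean that $\mathbf Z^\varepsilon=\mathbf Y^\varepsilon$ or that each $\mathbf X^\varepsilon$ is a time-homogeneous Markov chain.

Both kinds of process can be written as

$$\mathbf Z^\varepsilon(t)=\mathbf Z^\varepsilon(0)+\int_0^t\mathbf v(u)\,du+\mathbf M(t), \tag{2}$$

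where $\mathbf v$ is a step function and, for all $T,\delta>0$:

**(A)** once $\varepsilon$ is small enough, each $\mathbf v(u)$ lies in $\tilde V^\delta(\mathbf Z^\varepsilon(u'))$ for some time $u'\in[u-\varepsilon,u]$;

**(B)** $\mathbb P_x(\sup_{t\le T}|\mathbf M(t)|>\delta)\to0$ as $\varepsilon\to0$, uniformly in $x$.

In discrete time, take $\mathbf v(u)=(\mathbf X^\varepsilon_{k+1}-\mathbf X^\varepsilon_k)/\varepsilon-\mathbf U^\varepsilon_{k+1}$ and $u'=k\varepsilon$ for $k\varepsilon\le u<(k+1)\varepsilon$. Then (A) follows from (i) and (ii). Since $\mathbf M$ interpolates the sums in (iii) affinely, (B) follows from (iii) with horizon $T+1$.

In continuous time, take $\mathbf v(u)=v^\varepsilon(\mathbf Y^\varepsilon(u))$ and $u'=u$, so that (A) holds by assumption. Applying the generator to the coordinate functions shows that $\mathbf M$ is a martingale. Over an interval of length $\varepsilon$, its increment has norm at most $\varepsilon R(N+1)$, where the number of rings $N$ is Poisson with mean one. Since $\mathbb E(N+1)^2=5$, Doob's inequality and the orthogonality of martingale increments give

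$$\mathbb P_x\Big(\sup_{t\le T}|\mathbf M(t)|>\delta\Big)\le\frac{\mathbb E_x|\mathbf M(\varepsilon\lceil T/\varepsilon\rceil)|^2}{\delta^2}\le\frac{5R^2\varepsilon(T+\varepsilon)}{\delta^2}. \tag{3}$$

This proves (B).

## 3. Results

The numbers attributed to Roth and Sandholm below refer to the version of their paper dated July 18, 2012.

### 3.1 Finite Horizon Deterministic Approximation

The first theorem says that on a bounded time interval, the process is very likely to stay near some solution.

**Theorem 3.1** (Roth and Sandholm, Theorems 3.1 and 3.2). *For all $T,\alpha>0$,*

$$\lim_{\varepsilon\to0}\ \sup_{x\in X}\ \mathbb P_x\Big(\inf_{\mathbf x\in S_\Phi}\ \sup_{0\le t\le T}|\mathbf Z^\varepsilon(t)-\mathbf x(t)|\ge\alpha\Big)=0.$$

We derive both this theorem and its infinite horizon counterpart from the next proposition. Let $\mathbb Q_+$ be the set of nonnegative rationals. With the product topology, $X^{\mathbb Q_+}$ is compact and metrizable.

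**Proposition 3.2.** *Let $\varepsilon_m\to0$, and let $\mathbf Z_m$ be the process $\mathbf Z^{\varepsilon_m}$ started from an arbitrary state or, in the Markov case, from an arbitrary distribution. There is a random continuous path $\mathbf z$, whose law has support in $S_\Phi$, such that along a subsequence*

$$(\mathbf Z_m(t))_{t\in\mathbb Q_+}\longrightarrow(\mathbf z(t))_{t\in\mathbb Q_+}\quad\text{in distribution in }X^{\mathbb Q_+}.$$

We prove the proposition in Section 4.1 and the theorem in Section 4.2.

### 3.2 Limiting Stationary Distributions and Invariant Measures

The following notions of invariance and recurrence are those of Faure and Roth (2013).

**Definition 3.3.** A probability measure $\mu$ on $X$ is *semi-invariant* for $\Phi$ if it is the time $0$ marginal of a probability measure $\nu$ on $C(\mathbb R_+,X)$ that has support in $S_\Phi$ and is invariant under every $\Theta^t$, $t\ge0$.

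In other words, $\mu$ is the law of the state of a stationary random solution.

**Theorem 3.4** (Roth and Sandholm, Theorems 3.5 and 3.6). *In the Markov case, let $\mu^\varepsilon$ be an invariant probability measure of $\mathbf X^\varepsilon$ or $\mathbf Y^\varepsilon$. Every weak limit point of $\mu^\varepsilon$ as $\varepsilon\to0$ is semi-invariant for $\Phi$.*

The *limit set* of a path $\mathbf x$ is $L(\mathbf x)=\bigcap_{t\ge0}\operatorname{cl}\mathbf x([t,\infty))$. A state $x$ is *recurrent* if $x\in L(\mathbf x)$ for some solution $\mathbf x$ starting at $x$. The *Birkhoff center* $BC(\Phi)$ is the closure of the set of recurrent states.

**Theorem 3.5** (Roth and Sandholm, Theorem 3.8 and Corollary 3.9). *Every semi-invariant measure has support in $BC(\Phi)$. In particular, this is true of the limit points in Theorem 3.4.*

These theorems are proved in Sections 4.3 and 4.4.

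## 4. Proofs

We use the almost everywhere differentiability of Lipschitz functions on $\mathbb R_+$, and three textbook facts about weak convergence (Billingsley (1999)).

- Every sequence of probability measures on a compact metric space has a weakly convergent subsequence.
- If $\lambda_m\to\lambda$ weakly, then $\lambda(C)\ge\limsup\lambda_m(C)$ for closed $C$, and $\lambda(G)\le\liminf\lambda_m(G)$ for open $G$.
- Adding a term that tends to zero in probability does not change the limit in distribution of a sequence of random vectors.

### 4.1 Proof of Proposition 3.2

Put $c=K+3$ and $H=\mathbb Q\cap(0,1]$.

**Definition 4.1.** For $h\in H$, a pair $(x,y)\in X\times X$ is an *$h$-chord* if

$$\frac{y-x}{h}\in\operatorname{conv}\tilde V^{ch}(x).$$

We write $C_h$ for the closure of the set of $h$-chords.

The first lemma shows that the process moves along chords.

**Lemma 4.2.** *Fix $T>0$ and $h\in H$. With $\mathbb P_x$-probability tending to one as $\varepsilon\to0$, uniformly in $x$, the following hold for all $s\in[0,T)$:*

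*(a) $|\mathbf Z^\varepsilon(t)-\mathbf Z^\varepsilon(s)|\le(K+2)h$ for all $t\ge0$ with $|t-s|\le h$;*

*(b) $(\mathbf Z^\varepsilon(s),\mathbf Z^\varepsilon(s+h))\in C_h$.*

*In the Markov case, the convergence is uniform over all initial distributions.*

*Proof.* Take $\varepsilon\le h$ so small that (A) holds with $\delta=h$. Then $|\mathbf v|\le K+1$. By (B), it suffices to prove (a) and (b) on the event that $|\mathbf M|\le h^2/2$ throughout $[0,T+1]$. On this event, (2) bounds the increment in (a) by $(K+1)h+h^2\le(K+2)h$.

For (b), use (2) to write

$$\frac{\mathbf Z^\varepsilon(s+h)-\mathbf Z^\varepsilon(s)}{h}=\frac1h\int_s^{s+h}(\mathbf v(u)+e)\,du,\qquad e=\frac{\mathbf M(s+h)-\mathbf M(s)}{h},$$

and note that $|e|\le h$. For $u\in[s,s+h]$, the time $u'$ in (A) is within $h$ of $s$, so $|\mathbf Z^\varepsilon(u')-\mathbf Z^\varepsilon(s)|\le(K+2)h$ by (a). Applying (1) with $\delta=h$ and $r=(K+2)h$ gives $\mathbf v(u)+e\in\tilde V^{ch}(\mathbf Z^\varepsilon(s))$. The average of a step function is a convex combination of its values, so (b) follows.

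By right continuity, the event in the lemma is determined by the states at rational times. In the Markov case its probability can therefore be integrated over the initial state, which gives the last claim. ∎

The second lemma shows that a function moving along chords is a solution.

**Lemma 4.3.** *Let $Q$ be the set of $q\in X^{\mathbb Q_+}$ such that*

$$(q(s),q(s+h))\in C_h\quad\text{for all }s\in\mathbb Q_+\text{ and }h\in H. \tag{4}$$

*Every $q\in Q$ extends uniquely to a solution of* (DI).

*Proof.* Pairs in $C_h$ satisfy $|y-x|\le(K+c)h$. Hence $q$ is Lipschitz and has a unique continuous extension $\mathbf x\colon\mathbb R_+\to X$, which is also Lipschitz. Let $t>0$ be a point of differentiability of $\mathbf x$, and put $a=\mathbf x(t)$. We must show that $\dot{\mathbf x}(t)\in V(a)$.

Fix $\eta>0$, and let $W$ be the closed convex set $\{w:\operatorname{dist}(w,V(a))\le\eta\}$. There is an $r>0$ with $\tilde V^{2r}(a)\subset W$. Otherwise there would be a bounded sequence $w_j\in\tilde V^{1/j}(a)\setminus W$. Its cluster points would lie in $V(a)$, since the graph of $V$ is closed, and yet be at distance at least $\eta$ from $V(a)$.

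Suppose that $ch\le r$. By (1) and the convexity of $W$, every $h$-chord $(x,y)$ with $|x-a|<r$ has $(y-x)/h\in W$. Since $W$ is closed, the same is true of every $(x,y)\in C_h$ with $|x-a|<r$.

Now let $h\to0$ in $H$, choosing $s\in\mathbb Q_+$ with $s\le t\le s+h$. The quotients $(\mathbf x(s+h)-\mathbf x(s))/h$ eventually lie in $W$ by (4), and they converge to $\dot{\mathbf x}(t)$. Thus $\dot{\mathbf x}(t)\in W$. Since $\eta$ is arbitrary and $V(a)$ is closed, $\dot{\mathbf x}(t)\in V(a)$. ∎

*Proof of Proposition 3.2.* Because $X^{\mathbb Q_+}$ is compact, the laws of $(\mathbf Z_m(t))_{t\in\mathbb Q_+}$ converge along a subsequence to some $\lambda$. Each of the countably many conditions in (4) defines a closed set, whose probability tends to one by Lemma 4.2(b). Therefore $\lambda(Q)=1$.

Let $\mathbf z$ be the extension, given by Lemma 4.3, of a random element of $Q$ with law $\lambda$. The extension map $Q\to C(\mathbb R_+,X)$ is continuous, since all the extensions are $K$-Lipschitz. As $Q$ is compact, the image of this map is a compact subset $\Sigma$ of $S_\Phi$, and the law of $\mathbf z$ has support in $\Sigma$. ∎

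### 4.2 Proof of Theorem 3.1

If the theorem fails, there are $\varepsilon_m\to0$ and initial states $x_m$ along which the probability in its statement is bounded away from zero. Pass to the subsequence given by Proposition 3.2. Choose $h\in H$ with $(2K+3)h<\alpha$, and let $F=\{0,h,2h,\dots\}\cap[0,T]$. The set

$$G=\bigcup_{\mathbf x\in S_\Phi}\big\{q\in X^{\mathbb Q_+}:|q(s)-\mathbf x(s)|<h\text{ for all }s\in F\big\}$$

is open and contains the restriction of $\mathbf z$ almost surely. So with probability tending to one, $\mathbf Z_m$ is within $h$ of some solution $\mathbf x$ at all times in $F$, and Lemma 4.2(a) holds with horizon $T+1$. Every $t\in[0,T]$ is within $h$ of some $s\in F$, so on this event

$$|\mathbf Z_m(t)-\mathbf x(t)|\le|\mathbf Z_m(t)-\mathbf Z_m(s)|+|\mathbf Z_m(s)-\mathbf x(s)|+|\mathbf x(s)-\mathbf x(t)|\le(K+2)h+h+Kh<\alpha.$$

This contradicts the choice of $\varepsilon_m$ and $x_m$. ∎

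### 4.3 Proof of Theorem 3.4

Suppose that $\varepsilon_m\to0$ and $\mu^{\varepsilon_m}\to\mu$. Start $\mathbf Z_m$ from $\mu^{\varepsilon_m}$, and pass to the subsequence given by Proposition 3.2. The law $\nu$ of $\mathbf z$ has support in $S_\Phi$ and time $0$ marginal $\mu$, so only its shift invariance remains to be shown.

Fix $s,t_1,\dots,t_k\in\mathbb Q_+$, and put $s_m=\varepsilon_m\lfloor s/\varepsilon_m\rfloor$. Since $\mu^{\varepsilon_m}$ is invariant and $s_m$ is a multiple of $\varepsilon_m$,

$$(\mathbf Z_m(s_m+t_i))_{i\le k}\quad\text{and}\quad(\mathbf Z_m(t_i))_{i\le k}\quad\text{have the same law.}$$

Since $s_m\to s$, Lemma 4.2(a) with $h$ arbitrarily small shows that $\mathbf Z_m(s_m+t_i)-\mathbf Z_m(s+t_i)\to0$ in probability. Passing to the limit, we find that $(\mathbf z(s+t_i))_{i\le k}$ and $(\mathbf z(t_i))_{i\le k}$ have the same law. The law of a continuous path is determined by its finite-dimensional distributions at rational times, so $\Theta^s(\mathbf z)$ has law $\nu$ for all $s\in\mathbb Q_+$. By the continuity of $s\mapsto\Theta^s(\mathbf z)$, this holds for all $s\ge0$. ∎

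**Remark 4.4.** Roth and Sandholm (Remark 2.6) also consider unequal steps $\gamma^\varepsilon_k\le\varepsilon$ with infinite sum. These replace the factors $\varepsilon$ in (i) and (iii), and the maximum in (iii) runs over those $k$ with $\gamma^\varepsilon_1+\dots+\gamma^\varepsilon_k\le T$. Interpolating at these partial sums preserves (A) and (B), so Proposition 3.2 and Theorem 3.1 hold with the same proofs.

For Theorem 3.4, every $\mathbf X^\varepsilon_k$ has law $\mu^\varepsilon$, so by Lemma 4.2(a) and continuity every $\mathbf z(t)$ has law $\mu$. The compact set $\Sigma$ is mapped into itself by rational shifts, hence by all shifts. The averages $\frac1T\int_0^T\nu\circ(\Theta^t)^{-1}\,dt$ are therefore carried by $\Sigma$ and have time $0$ marginal $\mu$. A shift by $s$ changes them by at most $2s/T$ in total variation. As in the Krylov–Bogolyubov argument, any limit point as $T\to\infty$ is shift invariant, so $\mu$ is again semi-invariant.

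### 4.4 Proof of Theorem 3.5

We follow Bianchi and Rios-Zertuche (2021, proof of Theorem 3.4). Let $\mu$ and $\nu$ be as in Definition 3.3, and define

$$g(\mathbf x)=\operatorname{dist}(\mathbf x(0),L(\mathbf x))=\liminf_{u\to\infty}|\mathbf x(u)-\mathbf x(0)|.$$

This function is bounded, and it is Borel because $u$ may be restricted to the rationals. Shifting a path does not change its limit set, and a path in a compact set approaches its limit set. Hence $g(\Theta^t(\mathbf x))=\operatorname{dist}(\mathbf x(t),L(\mathbf x))\to0$ as $t\to\infty$. By invariance and bounded convergence,

$$\int g\,d\nu=\lim_{t\to\infty}\int g\circ\Theta^t\,d\nu=0.$$

So $\nu$-almost every path is a solution with $\mathbf x(0)\in L(\mathbf x)$, which makes $\mathbf x(0)$ recurrent. The closed set $BC(\Phi)$ therefore has $\mu$-measure one. ∎

## References

Aubin, J.-P. and Cellina, A. (1984). *Differential Inclusions*. Springer, Berlin.

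Benaïm, M. (1998). Recursive algorithms, urn processes, and the chaining number of chain recurrent sets. *Ergodic Theory and Dynamical Systems*, 18:53–87.

Benaïm, M., Hofbauer, J., and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44:328–348.

Bianchi, P., Hachem, W., and Salim, A. (2019). Constant step stochastic approximations involving differential inclusions: Stability, long-run convergence and applications. *Stochastics*, 91:288–320. arXiv:1612.03831.

Bianchi, P. and Rios-Zertuche, R. (2021). A closed-measure approach to stochastic approximation. arXiv:2112.05482, version of December 2023.

Billingsley, P. (1999). *Convergence of Probability Measures*. Wiley, New York, second edition.

Borkar, V. S. and Shah, D. A. (2023). Remarks on differential inclusion limits of stochastic approximation. arXiv:2303.04558.

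Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley, New York.

Faure, M. and Roth, G. (2010). Stochastic approximations of set-valued dynamical systems: Convergence with positive probability to an attractor. *Mathematics of Operations Research*, 35:624–640.

Faure, M. and Roth, G. (2013). Ergodic properties of weak asymptotic pseudotrajectories for set-valued dynamical systems. *Stochastics and Dynamics*, 13:1250011.

Filippov, A. F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer, Dordrecht.

Gast, N. and Gaujal, B. (2012). Markov chains with discontinuous drifts have differential inclusion limits. *Performance Evaluation*, 69:623–642.

Kurtz, T. G. (1970). Solutions of ordinary differential equations as limits of pure jump Markov processes. *Journal of Applied Probability*, 7:49–58.

Marchaud, A. (1934). Sur les champs de demi-droites et les équations différentielles du premier ordre. *Bulletin de la Société Mathématique de France*, 62:1–38.

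Roth, G. and Sandholm, W. H. (2013). Stochastic approximations with constant step size and differential inclusions. *SIAM Journal on Control and Optimization*, 51:525–555.

Ważewski, T. (1961). Sur une condition équivalente à l'équation au contingent. *Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys.*, 9:865–867.

Zaremba, S. K. (1936). Sur les équations au paratingent. *Bulletin des Sciences Mathématiques*, 60:139–160.
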